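# Nearly Tight Bounds on the Largest-Gap Strategy for Multicommodity Flow Rerouting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg's concurrent flow algorithm reroutes a uniformly random commodity at each step. With $k$ commodities, it reduces the relative error from $2\epsilon$ to $\epsilon$ in $\tilde O(k\epsilon^{-2})$ expected steps. Goldberg remarks that the same number of steps suffices if one always reroutes the commodity whose cost exceeds its minimum cost by the most. We show that this is false, and determine the worst-case number of steps up to logarithmic factors.

With the original step size, this largest-gap strategy may never terminate. With exact line search it takes $\tilde\Theta(k^2\epsilon^{-2})$ steps. With the best possible step sizes that do not increase the potential, it takes $\tilde\Theta(k^{3/2}\epsilon^{-2})$ steps. The lower bounds hold on acyclic networks with $m\ge k$ arcs, for $k$ at least a constant times $\log^2(m/\epsilon)$, provided that the minimum-cost flows are basic. The upper bounds keep the capacities of the minimum-cost flow problems fixed.

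## 1 Introduction

In the *concurrent flow* problem, $k$ commodities must be routed through a network with $m$ arcs so that the largest ratio of flow to capacity is as small as possible. Leighton et al. [9] solve the problem approximately by changing one commodity at a time. Arc lengths are exponential in congestion, and a *rerouting step* moves a fraction of one commodity onto a minimum-cost flow for these lengths. A *strategy* decides which commodity is moved.

We count the steps in a *phase*, which reduces the relative error from $2\epsilon$ to $\epsilon$. Leighton et al. select a commodity with probability proportional to its cost, and obtain $O(k\epsilon^{-3}\log\frac m\epsilon)$ expected steps. Goldberg [2] shows that uniform selection needs only $O(k\epsilon^{-2}\log\frac m\epsilon)$; see also Grigoriadis and Khachiyan [3]. Radzik [12] obtains this bound for round-robin selection, and Kolmogorov [7] extends it to mixed packing and covering constraints. Chen, Graur and Sidford [1] improve the dependence on $\epsilon$ by a different method that uses convex-cost flows.

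The obvious way to improve on a random choice is a greedy one. The *gap* of a commodity is the cost of its current flow minus the cost of its minimum-cost flow, and the *largest-gap strategy* selects a commodity whose gap is largest. Section 7 of [2] states that the bound on the number of steps carries over to this strategy, because a maximum is at least an average.

In this paper we show that the greedy choice is polynomially worse than the random one, even if finding it is free. Our results for one phase are as follows.

- With the fixed step size of [2], the largest-gap strategy may never terminate (Corollary 6.6).
- With exact line search it takes $O(k^2\epsilon^{-2}\log\frac m\epsilon)$ steps and may need $\Omega(k^2\epsilon^{-2})$ (Theorems 3.3 and 6.2).
- It may need $\Omega(k^{3/2}\epsilon^{-2})$ steps for *every* choice of step sizes that does not increase the potential, even a choice made with full knowledge of the network (Theorem 6.5).
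- An explicit rule with deliberately short steps matches the last bound up to logarithmic factors (Theorem 4.3).

We also show that cost-proportional selection with the fixed step size may need $\Omega(k\epsilon^{-3}\log\frac m\epsilon)$ expected steps (Theorem 6.1). Thus the factor $\epsilon^{-1}$ gained in [2] is a real difference between the two algorithms.

The lower bounds assume that minimum-cost flows are basic, that $\epsilon\le1/20$, and that $m\ge k\ge k_0\ln^2(m/\epsilon)$ for a constant $k_0$. Their starting flows can be produced by the maximum-flow initialization of [2]. The upper bounds keep the capacities of the minimum-cost flow problems fixed during a phase.

The closest earlier lower bound is that of Klein and Young [5] for Dantzig–Wolfe methods on random packing problems. It concerns the dependence on $\epsilon$ and on the width, and does not distinguish between strategies. Rerouting is an instance of the block-coordinate Frank–Wolfe method [8], for which Osokin et al. [11] study sampling in proportion to the gaps. The largest-gap strategy is the analogue of the Gauss–Southwell rule for coordinate descent [10]. We know of no earlier tight bound for it.

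Our constructions use the familiar zigzagging of Frank–Wolfe steps [4]. The fact that shortened steps can improve the worst case of a greedy method is known for matching pursuit [6].

Section 2 gives definitions. Section 3 describes the algorithm and its standard analysis, and Section 4 analyzes short steps. Section 5 constructs a family of networks, which Section 6 uses to prove the lower bounds. Section 7 contains remarks.

## 2 Definitions and Notation

A network is a directed graph with $m$ arcs and positive real capacities $u(a)$. Commodity $i$ has a source, a sink and a positive demand, and $f_i$ is a flow that meets this demand. The *congestion* of an arc is $\lambda(a)=\sum_i f_i(a)/u(a)$. Let $\lambda=\max_a\lambda(a)$, and let $\lambda^*$ be the least possible value of $\lambda$. A flow is *$\epsilon$-optimal* if $\lambda\le(1+\epsilon)\lambda^*$.

Throughout, $0<\epsilon\le1/20$. A *phase* starts from a $2\epsilon$-optimal flow and ends when the flow is $\epsilon$-optimal. We scale the demands so that the starting flow has congestion 1. As in [2], define
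$$\alpha=\frac{2(1+\epsilon)}{\epsilon}\ln\frac m\epsilon,\qquad \ell(a)=\frac{e^{\alpha\lambda(a)}}{u(a)},\qquad \Phi=\sum_a u(a)\ell(a).$$
We call $\ell$ the *length function* and $\Phi$ the *potential*.

The cost of commodity $i$ is $C_i=\sum_a\ell(a)f_i(a)$. Let $f_i^*$ be a minimum-cost flow for this commodity with costs $\ell$ and capacities $u$, and let $C_i^*$ be its cost. The *gap* of the commodity is $C_i-C_i^*$. We assume that $f_i^*$ is *basic*, that is, a vertex of the polytope of feasible flows.

In [2] the capacities of the subproblem are $\lambda u$ for the current $\lambda$. The lower bounds hold for either convention, since in our networks a shortest path always has enough capacity.

It is convenient to normalize by the potential. Put
$$\Psi=\frac{\ln\Phi}{\alpha},\qquad q(a)=\frac{u(a)\ell(a)}{\Phi},\qquad c_i=\frac{C_i}{\Phi},\qquad g_i=\frac{C_i-C_i^*}{\Phi}.$$
Then $q$ is a probability distribution on the arcs. Since $f_i\le u$, we have $0\le g_i\le c_i\le1$. A tilde hides factors polylogarithmic in $k$, $m$ and $1/\epsilon$.

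## 3 Algorithm Description

A rerouting step does the following.

1. Select a commodity $i$ and compute $f_i^*$.
2. Choose a step size $\sigma\in[0,1]$.
3. Replace $f_i$ by $(1-\sigma)f_i+\sigma f_i^*$, unless this increases $\Phi$.

If the replacement is made, the step is *accepted*.

**Strategies.** The *uniform*, *cost-proportional* and *gap-proportional* strategies select $i$ with probability proportional to $1$, $c_i$ and $g_i$, respectively. The *largest-gap* strategy selects an $i$ that maximizes $g_i$, with ties broken arbitrarily.

**Step sizes.** A *fixed* step size is a value $\sigma\in[\frac{\epsilon}{24\alpha},\frac\epsilon\alpha]$ used for the whole phase. The value in [2] is $\frac{\epsilon}{4\alpha}$. *Line search* chooses $\sigma$ to minimize the new potential.

The next two lemmas are standard; compare [2, 3, 9].

**Lemma 3.1** During a phase, $\Psi$ decreases by at most $3\epsilon$ in total, and $\lambda-\epsilon/2\le\sum_ic_i\le2$. If the flow is not $\epsilon$-optimal, then $\sum_ig_i>\epsilon/3$.

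*Proof.* We have $\lambda\le\Psi\le\lambda+\alpha^{-1}\ln m\le\lambda+\epsilon/2$. Since $\Psi$ never increases, it stays between $\lambda^*\ge1-2\epsilon$ and $1+\epsilon/2$. Next,
$$\sum_ic_i=\sum_aq(a)\lambda(a)=\Psi+\frac1\alpha\sum_aq(a)\ln q(a),$$
which lies between $\Psi-\epsilon/2$ and $\Psi$.

An optimal flow is feasible for all the subproblems, so $\sum_iC_i^*\le\lambda^*\Phi$. If $\lambda>(1+\epsilon)\lambda^*$, it follows that $\sum_ig_i>\epsilon\lambda^*-\epsilon/2>\epsilon/3$. ■

**Lemma 3.2** A step of size $\sigma\le1/\alpha$ on commodity $i$ decreases $\Psi$ by at least $\sigma g_i-2\alpha\sigma^2c_i$.

*Proof.* Use $e^x\le1+x+x^2$ for $|x|\le1$, with $x=\alpha\sigma(f_i^*(a)-f_i(a))/u(a)$. Here $x^2\le\alpha^2\sigma^2(f_i(a)+f_i^*(a))/u(a)$. Since $C_i^*\le C_i$, the potential is multiplied by at most $1-\alpha\sigma g_i+2\alpha^2\sigma^2c_i$. Now take logarithms. ■

**Theorem 3.3** With line search, each of the three random strategies completes a phase in $O(k\epsilon^{-2}\log\frac m\epsilon)$ expected steps. The largest-gap strategy completes it in $O(k^2\epsilon^{-2}\log\frac m\epsilon)$ steps.

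*Proof.* By Lemma 3.2 with $\sigma=g_i/(4\alpha c_i)$, line search decreases $\Psi$ by at least $g_i^2/(8\alpha c_i)$. Let $g=\sum_ig_i$. For the three random strategies, the expected values of $g_i^2/c_i$ are
$$\frac1k\sum_i\frac{g_i^2}{c_i},\qquad \frac{\sum_ig_i^2}{\sum_ic_i},\qquad \frac1g\sum_i\frac{g_i^3}{c_i}.$$
By Hölder's inequality the third is at least $g^2/(\sum_i\sqrt{c_i})^2$. By the Cauchy–Schwarz inequality all three are then at least $g^2/(2k)$. For the largest gap, $g_i^2/c_i\ge g^2/k^2$. The bounds follow from Lemma 3.1. ■

## 4 Short Steps

We now improve the bound for the largest-gap strategy by a factor of about $\sqrt k$. Short steps realize almost all of the decrease predicted by the gap. Convexity then prevents the largest gap from staying near its initial value for long.

Divide the phase into *rounds*. A hat marks the value of a quantity at the start of the current round. Put
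$$\hat g=\max_i\hat g_i,\qquad \eta=\frac1{10\sqrt k},\qquad \eta_i=\frac1{10}\sqrt{\hat c_i+\frac1k}.$$
The round ends as soon as $\max_ig_i<(1-\eta)\hat g$. When commodity $i$ is selected, the *short step* has size
$$\sigma=\frac{\eta_i\,g_i}{2\alpha c_i}.$$
Note that $\eta\le\eta_i\le1/6$ and $\sum_i\eta_i^2\le3/100$.

Let $S_i$ be the sum of $\ln\frac1{1-\sigma}$ over the steps made so far on commodity $i$ in this round, and let $D=\sum_a\hat q(a)\ln\frac{\hat q(a)}{q(a)}\ge0$.

**Lemma 4.1** Throughout a round, $D\le\alpha\hat g$ and $\sum_i\eta_iS_i\le1$.

*Proof.* By Lemma 3.2, a short step decreases $\Psi$ by at least $(1-\eta_i)\sigma g_i$. We have $g_i\ge(1-\eta_i)\hat g$. Since $\sigma\le\eta_i$, we also have $\sigma\ge(1-\eta_i)\ln\frac1{1-\sigma}$. Hence
$$\hat\Psi-\Psi\ge\hat g\sum_i(1-3\eta_i)S_i.\tag{1}$$

On the other hand, $f_i=e^{-S_i}\hat f_i+(1-e^{-S_i})h_i$ for some flow $h_i$ that is feasible for the subproblem. Under the normalized lengths $\hat q/u$, the cost of $h_i$ is at least $\hat c_i-\hat g$. Using $\ln q(a)=\alpha(\lambda(a)-\Psi)$, we obtain
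$$\hat\Psi-\Psi+\frac D\alpha=\sum_a\hat q(a)\bigl(\hat\lambda(a)-\lambda(a)\bigr)\le\hat g\sum_i(1-e^{-S_i}).\tag{2}$$

Let $Z=\sum_iS_i^2/(2+S_i)$. For $S\ge0$, the inequality $e^{-S}\ge\frac{2-S}{2+S}$ gives $S-1+e^{-S}\ge\frac{S^2}{2+S}$. So (1) and (2) imply
$$\frac{D}{\alpha\hat g}+Z\le3\sum_i\eta_iS_i.$$
Furthermore,
$$3\eta_iS_i\le\frac{6\eta_iS_i+S_i^2/2}{2+S_i}\le18\eta_i^2+\frac34\cdot\frac{S_i^2}{2+S_i}.$$
Therefore $D/(\alpha\hat g)+Z/4\le1$, which proves the first claim.

It also gives $Z\le4$. Thus every $S_i\le6$, and $\sum_iS_i^2\le8Z\le32$. The second claim follows by the Cauchy–Schwarz inequality. ■

**Lemma 4.2** A round has at most $600k\alpha^2$ steps.

*Proof.* We have $q\le2\hat q+2(\sqrt q-\sqrt{\hat q})^2$ on every arc. Also $\sum_a(\sqrt{q(a)}-\sqrt{\hat q(a)})^2\le D$, as follows from $\ln x\le x-1$. Since $\hat f_i\le u$ is feasible for the subproblem,
$$c_i-g_i\le\sum_aq(a)\frac{\hat f_i(a)}{u(a)}\le2\hat c_i+2\alpha\hat g.$$

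A selected commodity has $g_i\ge0.9\hat g$, and Lemma 3.1 gives $\hat g>\epsilon/(3k)\ge1/(k\alpha)$. Hence
$$\frac{c_i}{g_i}\le3\Bigl(\frac{\hat c_i}{\hat g}+\alpha\Bigr)\le300k\alpha\eta_i^2.$$
Each step on commodity $i$ therefore increases $S_i$ by at least $\sigma\ge1/(600k\alpha^2\eta_i)$. The bound follows from $\sum_i\eta_iS_i\le1$. ■

The value $\hat g$ is at most 1, falls by a factor $1-\eta$ in each round, and exceeds $\epsilon/(3k)$ until the phase ends. So there are $O(\sqrt k\log\frac k\epsilon)$ rounds.

**Theorem 4.3** With short steps, the largest-gap strategy completes a phase in $O(k^{3/2}\epsilon^{-2}\log^2\frac m\epsilon\,\log\frac k\epsilon)$ steps.

## 5 The Hard Networks

From now on we assume
$$m\ge k\ge k_0\ln^2\frac m\epsilon,\tag{3}$$
where $k_0$ is a sufficiently large absolute constant. Put
$$N=\lfloor k/2\rfloor,\qquad \rho=3\epsilon/2,\qquad \delta=1400\epsilon/N.$$

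In our networks the phase can be completed only by rerouting $N$ *drivers*, whose normalized gaps are $O(\delta)$. A driver can be selected only when a certain *heavy* commodity has an equally small gap. A *brake* limits the heavy commodity to steps of size $O(\delta/\alpha)$, and a *module* repeatedly changes its best route. This section describes everything except the module.

**Main arcs and connectors.** The *main arcs* are node-disjoint, and the tail of a main arc has no other outgoing arc. A *connector* is an arc of very large capacity $M$. To give a commodity a path through certain main arcs, we join its source, these arcs and its sink in order by connectors. Unless stated otherwise, each commodity has its own source and sink.

**The brake.** There are four main arcs $P_1,P_2,Q_1,Q_2$ of capacity 10. A commodity of demand 7, the *damper*, has one path through $P_1$ and one through $P_2$.

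The heavy commodity has demand 1. It passes through $P_1,Q_1$ (side 1) or through $P_2,Q_2$ (side 2) to a common node, and from there through the module to its sink. Both commodities start split evenly between the two sides.

**The module.** The module consists of the other main arcs and some further commodities. Each of its arcs has a capacity $u(a)\ge\alpha$ and a *price* $p(a)$, and is either *slow* or *fast*. The brake arcs are slow. Put $\rho(a)=\rho$ for slow arcs and $\rho(a)=2\rho$ for fast arcs.

Let $x(a)$ be the total flow of the heavy commodity and the module's commodities on a module arc $a$. We require that, for the starting flow,
$$p(a)u(a)\ge\frac1k\ \text{ for every module arc},\qquad \sum_{a\text{ in the module}}p(a)u(a)e^{\alpha x(a)/u(a)}\le1.\tag{4}$$

**Fillers.** Each main arc has a *filler* commodity from its tail to its head. A filler has only one path, so its gap is zero. Its demand is

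- $10(1-\rho)-4$ on $P_1$ and $P_2$;
- $10(1-\rho)-\frac12$ on $Q_1$ and $Q_2$;
- $u(a)\bigl(1-\rho(a)+\alpha^{-1}\ln(p(a)u(a))\bigr)$ on a module arc, which is positive by (4).

**Drivers.** The $N$ drivers share a source and a sink, which are joined by a connector called the *bypass*. For each main arc $a$ there is an arc of capacity $4\rho(a)u(a)$ from this source to the tail of $a$, and a connector from the head of $a$ to this sink.

Each driver starts by using a fraction $1/(4N)$ of the capacity of every arc leaving the source. This determines its demand. Flow sent to a main arc crosses that arc and goes directly to the sink. Together the drivers put $\rho(a)u(a)$ units on $a$.

**Padding and the choice of $M$.** Any remaining commodities have unit demand and share an isolated connector. Further isolated connectors bring the number of arcs to $m$.

For large $M$, every arc other than a main arc has congestion at most $1/2$ in all the flows below. We take $M$ so large that the connectors then have total length at most $\delta/100$, and less than $1/u(a)$ for every main arc $a$. By induction, the minimum-cost flow of a driver always uses only the bypass.

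The flow of a driver is therefore a convex combination of its starting flow and the bypass. Let $\theta$ be the average, over the drivers, of the coefficient of the bypass, and put
$$\tau=\alpha\rho\theta,\qquad w=e^{\alpha-\tau}\ge1.$$
Write the heavy commodity's flow on side 1 as $\frac12+10X/\alpha$. Write the total flow of the heavy commodity and the damper on $P_1$ as $4+10Y/\alpha$. Initially $\theta=X=Y=0$. The filler demands were chosen so that
$$\ell(P_{1,2})=\frac w{10}e^{\pm Y},\qquad \ell(Q_{1,2})=\frac w{10}e^{\pm X},\qquad \ell(a)=w\,p(a)\,e^{\alpha x(a)/u(a)}\tag{5}$$
for a slow module arc $a$. A fast arc has an additional factor $e^{-\tau}$.

**Lemma 5.1**

(a) The starting flow has congestion 1 and is $2\epsilon$-optimal.

(b) The phase cannot end unless $\theta>1/3$, in which case $\tau>4$.

(c) Each driver has cost at most $4\epsilon\Phi/N$. If $\tau\le4$, this is at most $\delta w$.

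*Proof.* By (4) and (5), the starting congestion is 1. Moving all drivers to the bypass gives congestion $1-\rho$. Every flow puts at least $20(1-\rho)$ units on $Q_1$ and $Q_2$ together, so $\lambda^*=1-\rho$. Since $(1+2\epsilon)(1-\rho)\ge1$, part (a) follows.

During the phase $\lambda\ge1-\rho\theta$. An $\epsilon$-optimal flow has $\lambda<1-\rho+\epsilon$, so $\theta>1/3$. Then $\tau>\alpha\epsilon/2>4$, which proves (b).

A driver uses at most a fraction $2\rho/N$ of the capacity of a main arc, and at most a fraction $1/N$ of any other arc. The other arcs contribute at most $me^{\alpha/2}\le\epsilon e^{\alpha(1-\rho)}\le\epsilon\Phi$ to the potential. So the driver's cost is at most $4\epsilon\Phi/N$.

By (4), the starting potential is at most $6e^\alpha$, and the potential never increases. For $\tau\le4$ this gives $\Phi\le6e^4w<350w$, which completes (c). ■

Let $H$ be the cost of the heavy commodity's flow on the module arcs, minus the least total length of the module arcs on one of its paths. The two sides of the brake differ in length by $\frac w5|\sinh X+\sinh Y|$, apart from connectors. So the gap $\Gamma$ of the heavy commodity satisfies
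$$H-\frac{\delta w}{100}\le\Gamma\le H+\frac w5\bigl(\sinh|X|+\sinh|Y|\bigr)+\frac{\delta w}{100}.\tag{6}$$

Steps that overshoot the minimum of the potential could build up a growing oscillation in $X$, and so become long. The damper prevents this.

**Lemma 5.2** Let $\delta\le\gamma\le1/100$. Consider an initial part of a run of the largest-gap strategy in which $H\le\gamma w$ always holds. In this part, every accepted step on the heavy commodity has size at most $8000\gamma/\alpha$.

*Proof.* We show by induction that $|X|\le100\gamma$. Only steps on the heavy commodity change $X$. Consider such a step, accepted and with $\sigma>0$.

The longer of $P_1,P_2$ carries at least 4 units of the damper and the heavy commodity, and hence at least 3 units of the damper. So the damper's gap is at least $\frac{3w}5\sinh|Y|-\frac{7\delta w}{100}$. This gap is at most $\Gamma$, because the heavy commodity was selected. By (6) and $|X|\le100\gamma\le1$,
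$$|Y|\le\sinh|Y|\le\tfrac12\sinh|X|+3\gamma\le63\gamma.\tag{7}$$

The heavy commodity's basic minimum-cost flow is a single path. By symmetry, assume that it uses side 2. Side 1 carries at least $\frac12-\frac{10}\alpha\ge\frac14$ of the commodity. The step therefore decreases both $X$ and $Y$ by the same amount $\Delta\ge\alpha\sigma/40$.

The brake arcs contribute $2w(\cosh X+\cosh Y)$ to the potential. The step changes this by
$$8w\,\cosh\frac{X-Y}2\,\sinh\frac\Delta2\,\sinh\frac{\Delta-X-Y}2.$$
If $\Delta>X+Y$, this is an increase of at least $2w\Delta(\Delta-X-Y)$. By convexity of the exponential, the potential of all other arcs decreases by at most
$$\alpha\sigma\Bigl(H+\frac{\delta w}{100}\Bigr)\le41\Delta\gamma w.$$

Since the step is accepted, $\Delta\le X+Y+21\gamma$ in every case. By (7),
$$-84\gamma\le X-\Delta\le X\le100\gamma.$$
This completes the induction. It also gives $\Delta\le200\gamma$, so $\sigma\le8000\gamma/\alpha$. ■

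## 6 Lower Bounds

Each theorem in this section assumes (3) and concerns one phase on an acyclic network with $m$ arcs and $k$ commodities.

**Cost-proportional selection.** Here the module is empty.

**Theorem 6.1** There is a network and a starting flow for which the cost-proportional strategy with a fixed step size needs $\Omega(k\epsilon^{-3}\log\frac m\epsilon)$ expected steps.

*Proof.* By Lemma 3.1 the total cost is at least $0.9\Phi$. By Lemma 5.1(c), each step selects a driver with probability at most $5\epsilon$. Such a step increases $\theta$ by at most $\sigma/N\le\epsilon/(\alpha N)$. By Lemma 5.1(b), the expected number of steps is at least $\alpha N/(15\epsilon^2)$. ■

**Line search.** Let $r=\lfloor1/(200\alpha\delta)\rfloor$. For $1\le j\le r$, the module has slow arcs $A_j$ and $B_j$ of capacity $\alpha$, with prices $\delta$ and $e^2\delta$. The heavy commodity passes through these pairs in series, using either arc of each pair. It starts on the arcs $B_j$.

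*Trigger* $j$ is a commodity with two paths, one through $A_j$ and one that is a single private connector. It starts with 4 units on the first path and $4M/\alpha$ units on the second. Condition (4) holds because $\alpha\delta\ge1/k$ and $e^4+e^3<200$.

**Theorem 6.2** On this network, the largest-gap strategy with line search needs $\Omega(k^2\epsilon^{-2})$ steps.

*Proof.* A trigger's private connector is always shorter than its other path. So the first step on a trigger has $\sigma=1$, and its gap is zero afterwards. We say that it has *fired*.

Before trigger $j$ fires, (5) gives $\ell(A_j)\ge e^4\delta w$ and $\ell(B_j)\le e^3\delta w$. The heavy commodity therefore stays on $B_j$, and the trigger's gap lies between $218\delta w$ and $219\delta w$. By Lemma 5.1(c), no driver is selected before all the triggers have fired. Hence they must all fire before the phase ends.

After trigger $j$ fires, $\ell(B_j)-\ell(A_j)$ lies between $4\delta w$ and $20\delta w$, so the heavy commodity's shortest path uses $A_j$. Let $W$ be the sum of the heavy commodity's flows on the arcs $B_j$ whose triggers have fired. Then
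$$4W\delta w\le H\le20W\delta w.$$

A firing increases $W$ by 1, and a step on the heavy commodity multiplies $W$ by $1-\sigma$. By (6), a trigger can fire only when $W\le55$. So $W\le56$ always, and Lemma 5.2 applies with $\gamma=1120\delta$.

Each step on the heavy commodity thus decreases $W$ by $O(\delta/\alpha)$. The total decrease must be at least $r-56$. The number of steps is $\Omega(r\alpha/\delta)=\Omega(\delta^{-2})=\Omega(k^2\epsilon^{-2})$. ■

**Arbitrary step sizes.** The previous proof uses the fact that triggers move one at a time. The next module contains about $\sqrt k$ commodities that must move in sequence whatever the step sizes are.

Put $\mu=300\delta\ln k$ and $p=e^4\mu$. Let $r$ be the largest multiple of 100 with $14\alpha pr^2\le1$. By (3),
$$r\ge200,\qquad r=\Omega\Bigl(\frac{\sqrt k}{\ln(m/\epsilon)}\Bigr),\qquad \frac{\alpha\rho}N\le\frac1r.\tag{8}$$
The module has the following arcs.

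| Arcs | Type | Capacity | Price |
|---|---|---|---|
| $K_0$ | slow | $4\alpha r$ | $pr/8$ |
| $K_1,\dots,K_r$ | fast | $4\alpha r$ | $p$ |
| $A_j,B_j$ for $1\le j\le r$ | slow | $\alpha$ | $\delta$ |

For $1\le j\le r$, *relay* $j$ is a commodity of demand 4. Its *old path* passes through $A_j,K_0$. Its *new path* passes through $B_j,K_j,K_{j-1},\dots,K_1$. Let $z_j$ be the fraction of its flow on the new path; initially $z_j=1/2$.

The heavy commodity has parallel *routes* through the module, indexed by $b=50,100,\dots,r-50$. Route $b$ passes through $A_b,B_{b+50}$. The heavy commodity starts on any one route. The sum in (4) is at most $13\alpha pr^2+300\alpha\delta r\le1$, so (4) holds.

We consider only the part of the run with $\tau\le4$. In this part $\ell(K_j)\ge\mu w$ for $j\ge1$. As long as the relays use only their old and new paths, each $A_j$ and $B_j$ has length at most $e^5\delta w<149\delta w$.

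Route $b$ gives relay $b$ a third path, through $A_b,B_{b+50},K_{b+50},\dots,K_1$. It is longer than the new path because $\mu\ge300\delta$. There are no other paths, so by induction the relays use only their old and new paths. By (5),
$$\frac{\ell(K_0)}w=\frac{pr}8\exp\Bigl(\frac1r\sum_i(1-z_i)\Bigr),\qquad \frac{\ell(K_j)}w=p\exp\Bigl(-\tau+\frac1r\sum_{i\ge j}z_i\Bigr).\tag{9}$$

Let $L_j=\ell(K_1)+\dots+\ell(K_j)$. The *front* $F$ is the largest $j\in\{0,\dots,r\}$ with $L_j\le\ell(K_0)$. A *checkpoint* is a moment with $\tau\le4$ at which a driver has just been selected and has not yet been rerouted. By Lemma 5.1(c), every gap is at most $\delta w$ at a checkpoint.

**Lemma 6.3** At a checkpoint, $z_j\ge0.99$ for $j<F$, and $z_j\le0.01$ for $j>F+1$. Moreover,
$$\sum_{j\le F}(1-z_j)+\sum_{j>F}z_j\le3.$$

*Proof.* For $j<F$, the old path of relay $j$ is longer than its new path by at least
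$$(F-j)\mu w-150\delta w\ge(F-j)\mu w/2.$$
The old path carries $4(1-z_j)$ units and the gap is at most $\delta w$. Hence $1-z_j\le\frac{\delta}{2\mu(F-j)}$. In the same way, $z_j\le\frac{\delta}{2\mu(j-F-1)}$ for $j>F+1$. This gives the first claim.

The relays $F$ and $F+1$ contribute at most 2 to the sum. The others contribute at most $\frac\delta\mu(1+\ln r)\le1$. ■

**Lemma 6.4** From one checkpoint to the next, the front increases by at most 39.

*Proof.*  Mark the values at the second checkpoint by primes, and suppose that $F'>F+1$. Only one driver step lies between the two checkpoints, so $\tau'-\tau\le1/r$ by (8). By Lemma 6.3, $\sum_j\max(z_j-z_j',0)\le6$. Thus (9) gives
$$\frac{\ell'(K_0)}{w'}\le e^{6/r}\,\frac{\ell(K_0)}w,\qquad \frac{\ell'(K_j)}{w'}\ge e^{-7/r}\,\frac{\ell(K_j)}w\quad(j\ge1).$$
Since $L'_{F'}\le\ell'(K_0)$ and $\ell(K_0)<L_{F+1}$, we get
$$\frac{L_{F'}}{L_{F+1}}<e^{13/r}\le1+\frac{14}r.$$

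By (9), the lengths of $K_1,\dots,K_r$ are within a factor $e$ of each other. So the same ratio is at least $1+(F'-F-1)/(er)$. Hence $F'-F-1<14e<39$. ■

**Theorem 6.5** On this network, the largest-gap strategy needs $\Omega(k^{3/2}\epsilon^{-2})$ rerouting steps for every choice of step sizes and every way of breaking ties.

*Proof.* Consider a run that completes the phase. The first checkpoint has $\tau=0$, so $F\le er/8\le r/2$ by (9). By Lemma 5.1(b), $\tau$ eventually exceeds 4, and it grows by at most $1/r$ at each driver step. Some checkpoint therefore has $\tau\ge3.5$. There $e^{1-\tau}<1/8$, so $F=r$ by (9).

Let $b$ be a multiple of 50 with $r/2\le b\le r-50$, and take the first checkpoint with $F>b$. By Lemma 6.4, $F\le b+39$. By Lemma 6.3, $z_j\ge0.99$ for $j\le b$, and $z_j\le0.01$ for $j\ge b+50$.

The two main arcs of route $b$ therefore have total length at most $2e^{1.04}\delta w<6\delta w$. Every other route $b'$ has an arc that carries at least 3.96 units of a relay. This arc is $B_{b'+50}$ if $b'<b$, and $A_{b'}$ if $b'>b$. Its length is at least $e^{3.96}\delta w>52\delta w$. By (6), $H\le1.01\delta w$, so at least $0.9$ of the heavy commodity is on route $b$.

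At the corresponding checkpoint for $b+50$, at most $0.1$ of the heavy commodity remains on route $b$. A step of size $\sigma$ removes at most $\sigma$ from a route. So the accepted steps on the heavy commodity between these two checkpoints have total size at least $0.8$. There are $r/100-1\ge r/200$ such disjoint intervals.

Finally, $H\le2e^5\delta w<300\delta w$ as long as $\tau\le4$. By Lemma 5.2 with $\gamma=300\delta$, each of these steps has size $O(\delta/\alpha)$. By (8), their number is
$$\Omega\Bigl(\frac{r\alpha}\delta\Bigr)=\Omega\Bigl(\frac{\sqrt k}{\ln(m/\epsilon)}\cdot\frac{k\ln(m/\epsilon)}{\epsilon^2}\Bigr)=\Omega(k^{3/2}\epsilon^{-2}).\qquad■$$

**Corollary 6.6** On the same network, the largest-gap strategy with a fixed step size never reaches an $\epsilon$-optimal flow.

*Proof.* The last proof shows that completing the phase requires accepted steps of positive size $O(\epsilon/(k\alpha))$. For large $k_0$ this is less than $\epsilon/(24\alpha)$. ■

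## 7 Remarks

**The starting flows.** In our networks each commodity starts on a scaled maximum flow. Indeed, its starting flow can be scaled to a feasible flow that saturates a cut:

- for a filler, its own arc;
- for the damper and the heavy commodity, $\{P_1,P_2\}$;
- for a driver, the arcs leaving its source;
- for trigger $j$, the arc $A_j$ and its private connector;
- for relay $j$, $\{A_j,B_j\}$.

The congestion never falls by a factor of two, so the algorithm of [2] never resets $\alpha$. With these maximum flows, the lower bounds therefore apply to the whole nonscaling algorithm of [2] under the respective strategies.

**The averaging argument.** The remark in [2] fails because the progress guaranteed by Lemma 3.2 is not proportional to the gap. A commodity of large cost can have the largest gap and still admit only a tiny step.

The argument is valid for a different greedy strategy. Take $\sigma=\epsilon/(24\alpha)$ and maximize $g_i-\epsilon c_i/12$. By Lemma 3.1 the average of this quantity exceeds $\epsilon/(6k)$, so Lemma 3.2 gives $O(k\epsilon^{-2}\log\frac m\epsilon)$ steps. Our results do not affect the main theorem of [2]. Nor do they affect the deterministic bound of [9], which uses commodities whose gaps are large relative to their own costs.

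**What is left open.** The upper and lower bounds differ by logarithmic factors. Theorem 6.5 uses both the direction of the rerouting step and the test that the potential does not increase. We do not know the worst case of the largest-gap strategy when either restriction is removed.
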